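# Sharp Convergence Thresholds for the Family of Robust Generalized Cross-Validation Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider Tikhonov regularization, with a squared Hilbert space norm as penalty, of a linear inverse problem with $n$ data. The data functionals are uniformly bounded and linearly independent, and the errors are independent and normal with fixed unknown variance. The R$_\nu$GCV method of Lukas adds to the GCV function a penalty for the influence of the data, measured in a norm of index $\nu\ge0$. We determine the $\nu$ for which the resulting solution converges in probability in the regularizing norm, when the criterion is minimized globally and the robustness parameter is fixed.

For problems with an injective limit operator, there is convergence for every operator and every solution if and only if $1/2\le\nu<2$. For injective periodic convolution equations with equally spaced data, the exact range is $(3-\sqrt5)/2\le\nu<2$ if the solutions are restricted to trigonometric polynomials. It is $1/3<\nu<2$ if instead the kernels are restricted to be infinitely differentiable. Under a Hölder source condition for the discretized operator, we also find the exact worst-case rate over all spectra with bounded trace and with leading eigenvalue bounded below. The index that gives the best such rate lies strictly between $1/2$ and $1$.

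*Subject Classifications:* AMS(2020) 65J20, 62G08, 62G20

## 1 Introduction

Suppose that an element $f^\dagger$ of a real Hilbert space $W$ is to be recovered from data
$$y_i=L_if^\dagger+\varepsilon_i,\qquad i=1,\dots,n,$$
where $L_if=(f,\eta_i)_W$. Throughout, the $\varepsilon_i$ are independent $N(0,\sigma^2)$ with $\sigma>0$ fixed and unknown. Write $Lf=(L_1f,\dots,L_nf)^T$. The regularized solution $f_\lambda$ minimizes
$$n^{-1}\|Lf-y\|^2+\lambda\|f\|_W^2 .$$
Generalized cross-validation (GCV), introduced by Wahba [16], selects $\lambda$ by minimizing
$$V(\lambda)=\frac{n^{-1}\|(I-A)y\|^2}{(1-n^{-1}\operatorname{tr}A)^2},\qquad\text{where } Ay=Lf_\lambda .$$

GCV occasionally undersmooths badly. To prevent this, Lukas [12] penalized the change in $f_\lambda$ caused by deleting one observation. Let $\lambda_1\ge\dots\ge\lambda_n$ be the positive eigenvalues of $T_n=n^{-1}L^*L$. Measuring the change in a discrete Hilbert scale norm of index $\nu\ge0$ leads to the R$_\nu$GCV function
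$$\overline V_\nu(\lambda)=\Big(\gamma+(1-\gamma)\frac{Q(\lambda)}{n}\Big)V(\lambda),\qquad Q(\lambda)=\sum_{i=1}^n\frac{\lambda_i^{2-\nu}}{(\lambda_i+\lambda)^2},\tag{1.1}$$
with robustness parameter $\gamma\in(0,1)$. The case $\nu=0$ is robust GCV (RGCV) [11, 15], the case $\nu=1$ is strong robust GCV, and $\gamma=1$ gives back GCV. We denote by $\hat\lambda$ any measurable global minimizer of $\overline V_\nu$ on $[0,\infty]$.

It is observed in [12] that robustness increases with $\nu$. Our question is how large $\nu$ must be, and how large it may be, for $\|f_{\hat\lambda}-f^\dagger\|_W$ to tend to $0$ whatever the operator.

The existing theory does not answer this. The optimality of GCV proved by Li [9] concerns the prediction error. The asymptotic results in [10, 11, 12, 13] concern either the minimizer of the expected criterion or the criterion at deterministic values of $\lambda$, and their hypotheses are verified for eigenvalues that decay like a power. RGCV for splines is studied in a Sobolev norm in [14]. For the actual random minimizer, Li and Werner [8] bound the error of predictive risk minimization when $\sigma$ is known and the eigenvalues satisfy regularity conditions. Jahn and Kirilin [6] prove order optimality of GCV for spectral cut-off under polynomial decay. They suggest that GCV is not consistent in general, and they mention the robust methods as a remedy. Convergence for arbitrary compact operators without knowledge of $\sigma$ was proved by Jahn [5] for a different rule, a modified heuristic discrepancy principle for spectral cut-off. We know of no published result that identifies the convergent members of the family (1.1).

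After fixing notation in Section 2, we locate the global minimizer $\hat\lambda$ in Section 3, without any assumption on the decay or spacing of the eigenvalues. Theorem 4.1 then gives convergence for $1/2\le\nu<2$ whenever the $\eta_i$ are uniformly bounded and linearly independent and $T_n$ has an injective strong limit. It also gives wider ranges for smooth solutions and for rapidly decaying eigenvalues.

Section 5 shows that the three thresholds are exact. For injective periodic convolution equations with equally spaced data, and any fixed $\gamma\in(0,1)$, the outcome is as follows (Corollary 5.1).

| Kernels | Solutions | Convergence in probability for all of them holds if and only if |
|---|---|---|
| $L^2$ | $L^2$ | $1/2\le\nu<2$ |
| $L^2$ | trigonometric polynomials | $\nu^*\le\nu<2$, where $\nu^*=(3-\sqrt5)/2=0.3819\ldots$ |
| $C^\infty$, or real analytic | $L^2$ | $1/3<\nu<2$ |

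In particular, there is an analytic kernel for which neither GCV nor RGCV, with any fixed $\gamma$, recovers the constant function.

Theorem 4.2 is a quantitative version. Suppose that $f^\dagger=T_n^{(\beta-1)/2}w$ with $w$ bounded and $1<\beta\le3$, and put $\bar\beta=\min\{\beta,2\}$. Over all spectra with bounded trace and $\lambda_1$ bounded below, the worst-case squared error has exact order $n^{-\rho}$ in probability whenever $\rho>0$. Here $\rho$ is the smallest of
$$\rho_1=\frac{\beta-1}{\beta+1+\nu},\quad \rho_2=\frac{(2-\nu)(\beta-1)}{\beta+2},\quad \rho_3=\frac{\bar\beta+2\nu-2}{\bar\beta+2},\quad \rho_4=2+\frac1{2-\nu}-\frac1\nu .\tag{1.2}$$
The number $\nu^*$ is the zero of $\rho_4$ in $(0,2)$. By Corollary 4.1, $\rho$ is largest at an index strictly between $1/2$ and $1$. So neither RGCV nor strong robust GCV is the best member of the family in this sense.

The maximal inequality that we use belongs to the theory of ordered smoothers of Kneip [7] and Cao and Golubev [3]. The principle that a penalty must dominate the random fluctuations of the criterion is familiar from minimal penalties [2] and the risk hull method [4].

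## 2 The regularized solution and its error

Unless stated otherwise, the problem $(L,f^\dagger)$ may change with $n$, and $n$ may tend to infinity along a subsequence. The following condition is assumed throughout, with constants $0<\kappa\le1/4$ and $R>0$.

**Condition C1.** For all large $n$, the $\eta_i$ are linearly independent and
$$\sum_i\lambda_i=n^{-1}\sum_i\|\eta_i\|_W^2\le1,\qquad \lambda_1\ge\kappa,\qquad \|f^\dagger\|_W\le R .$$

Any bound on the trace can be reduced to $1$ by rescaling $L$, which only changes the value of $\gamma$ in $(0,1)$. Since $\hat\lambda$ is unchanged when $y$ is rescaled, we also take $\sigma=1$ in the proofs.

Choose orthonormal systems $\psi_i\in W$ and $u_i\in\mathbb R^n$ with $L\psi_i=\sqrt{n\lambda_i}\,u_i$ and $T_n\psi_i=\lambda_i\psi_i$. Put $f_i^\dagger=(f^\dagger,\psi_i)_W$. Then
$$Y_i\equiv(y,u_i)=\theta_i+z_i,\qquad \theta_i=\sqrt{n\lambda_i}\,f_i^\dagger,$$
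where the $z_i$ are independent $N(0,1)$. With
$$a_i=a_i(\lambda)=\frac{\lambda_i}{\lambda_i+\lambda},\qquad r_i=r_i(\lambda)=1-a_i,$$
we have $f_\lambda=\sum a_iY_i(n\lambda_i)^{-1/2}\psi_i$. Functions of $\lambda$ are extended to $[0,\infty]$ by continuity.

Splitting the error into bias and noise gives
$$\big|\,\|f_\lambda-f^\dagger\|_W-b_1(\lambda)\big|\le S(\lambda)^{1/2},\tag{2.1}$$
where
$$b_1(\lambda)=\|\lambda(T_n+\lambda I)^{-1}f^\dagger\|_W,\qquad S(\lambda)=n^{-1}\sum\frac{\lambda_iz_i^2}{(\lambda_i+\lambda)^2}.$$
The function $b_1$ is nondecreasing, $S$ is nonincreasing, and
$$ES(\lambda)=\mu_{12}(\lambda)\equiv n^{-1}\sum\frac{\lambda_i}{(\lambda_i+\lambda)^2}\le\frac1{n\lambda^2}.\tag{2.2}$$
The squared prediction bias $b^2(\lambda)=n^{-1}\sum r_i^2\theta_i^2$ is nondecreasing and at most $R^2$. It also satisfies
$$b^2(\lambda)=\lambda\sum a_ir_i(f_i^\dagger)^2\le R\lambda\, b_1(\lambda)\le R^2\lambda.\tag{2.3}$$

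Put $t=(1-\gamma)/\gamma$. The criterion factorizes as
$$\gamma^{-1}\overline V_\nu=(1+tQ/n)\,G\,s,\qquad G(\lambda)=\frac{n\sum r_i^2}{(\sum r_i)^2},\qquad s(\lambda)=\frac{\sum r_i^2Y_i^2}{\sum r_i^2}.\tag{2.4}$$
Here $Q=\sum a_i^2\lambda_i^{-\nu}$. Since $\lambda\,dr_i/d\lambda=a_ir_i$, we have
$$q(\lambda)\equiv-\tfrac12\lambda Q'(\lambda)=\sum a_i^2r_i\lambda_i^{-\nu}=\sum\frac{\lambda\,\lambda_i^{2-\nu}}{(\lambda_i+\lambda)^3}.$$
The trace bound, with Jensen's inequality in the second case, gives
$$Q(\lambda)\le\lambda^{-1-\nu}\quad(0\le\nu\le1),\qquad Q(\lambda)\le n^{\nu-1}\lambda^{-2}\quad(1\le\nu<2).\tag{2.5}$$

Finally, let $\Lambda=\{\lambda:Q(\lambda)\le n/4\}$. This is an interval that contains $\infty$ but not $0$. Since $(n^{-1}\sum a_i)^2\le n^{-1}\sum a_i^2\le Q/n$, we have
$$\sum r_i\ge n/2,\qquad \sum r_i^2\ge n/4\qquad\text{on }\Lambda.\tag{2.6}$$

## 3 Location of the R$_\nu$GCV estimate

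For $\ell\le\lambda$ write $e_i(\ell,\lambda)=r_i(\lambda)^2-r_i(\ell)^2$. Define
$$\xi_i^+=Y_i^2-1-2\theta_i^2,\qquad \xi_i^-=1+\tfrac12\theta_i^2-Y_i^2 .$$

**Lemma 3.1** *Let $\xi$ be $\xi^+$ or $\xi^-$, let $c\in[0,\infty)^n$ be deterministic, and let $x>0$. With probability at least $1-3e^{-x/4}$,*
$$\sum w_ic_i\xi_i\le x\|c\|\quad\text{for every monotone sequence }w\in[0,1]^n .$$
*For $0\le\ell<\ell'\le\infty$ and $\lambda\in[\ell,\ell']$, the sequences $e_i(\lambda,\ell')/e_i(\ell,\ell')$ and $e_i(\ell,\lambda)/e_i(\ell,\ell')$ are admissible choices of $w$.*

*Proof.* For $u<1/2$ we have $Ee^{uY_i^2}=(1-2u)^{-1/2}\exp(u\theta_i^2/(1-2u))$. Hence
$$Ee^{u\xi_i}\le e^{2u^2},\qquad 0\le u\le1/4.\tag{3.1}$$
We may assume $c\ne0$. Take $u=1/(4\|c\|)$. Then $\exp\big(\sum_{i\le k}(uc_i\xi_i-2u^2c_i^2)\big)$ is a supermartingale in $k$, so
$$P\Big(\max_k\sum_{i\le k}c_i\xi_i>x\|c\|\Big)\le e^{1/8-x/4}.$$
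The same holds for sums over $i\ge k$. A monotone $w$ is a convex combination of indicators of initial segments, or of final segments, including the empty one. This proves the first claim.

For the second, write $e_i(\ell,\lambda)=\int_\ell^\lambda2\lambda_iu(\lambda_i+u)^{-3}du$. If $i<j$, the ratio of the $i$th integrand to the $j$th is nondecreasing in $u$. So the proportion of $e_i(\ell,\ell')$ that comes from $[\lambda,\ell']$ is nonincreasing in $i$, and the complementary proportion is nondecreasing. $\square$

Apply the lemma with $c_i=1$ and $w_i=r_i^2$, and use (2.6). Simultaneously for all $\lambda\in\Lambda$, we obtain
$$1-O_P(n^{-1/2})\le s(\lambda)\le1+8b^2(\lambda)+O_P(n^{-1/2}).\tag{3.2}$$

The next lemma excludes the values of $\lambda$ outside $\Lambda$, where $V$ may be determined by very few of the $Y_i$.

**Lemma 3.2** *We have $\inf_{\lambda\ge0}V(\lambda)\ge1-o_P(1)$. If $0\le\nu<2$ and $\gamma\in(0,1)$, then $P(\hat\lambda\in\Lambda)\to1$.*

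*Proof.* Fix $0<\epsilon\le1/2$ and let $X=\max_{0\le j\le n}\sum_{i>n-j}(1-\epsilon-Y_i^2)$. By (3.1) with $u=\epsilon/2$ and the supermartingale inequality, $P(X>x)\le e^{-\epsilon x/2}$. Thus $k=\lceil X/(1-\epsilon)\rceil$ is $O_P(1)$, and
$$\sum_{i>n-j}Y_i^2\ge(1-\epsilon)(j-k)_+\quad\text{for all }j.$$
The weights $w_i=r_i/\sum_jr_j$ are nondecreasing and sum to $1$. Summation by parts and the Cauchy–Schwarz inequality give
$$V(\lambda)=n\sum w_i^2Y_i^2\ge(1-\epsilon)\,n\sum_{i\le n-k}w_i^2\ge(1-\epsilon)(1-kw_n)_+^2 .$$
If $V(\lambda)\le1$, then $w_n\le n^{-1/2}/|Y_n|$. This bound does not depend on $\lambda$, and it is $O_P(n^{-1/2})$ because the density of $Y_n$ is at most $1$. Since $\epsilon$ is arbitrary, the first claim follows.

By (2.5) we can choose $\ell\to0$ with $Q(\ell)/n\to0$. Then $G(\ell)\le(1-\sqrt{Q(\ell)/n})^{-2}\to1$. So (2.3) and (3.2) give $\gamma^{-1}\overline V_\nu(\hat\lambda)\le\gamma^{-1}\overline V_\nu(\ell)\le1+o_P(1)$. Together with the first claim, this forces $tQ(\hat\lambda)/n=o_P(1)$. $\square$

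The threshold $\nu^*$ is decided by differences of order $n^{-2}$ in $\overline V_\nu$. We therefore need a comparison of two values of the criterion that has no remainder term.

**Lemma 3.3** *Let $\gamma\in(0,1]$ and let $\ell<\lambda$ belong to $\Lambda$. Put*
$$H=\sum e_i(\ell,\lambda)\big(Y_i^2-s(\ell)\big),\qquad D=Q(\ell)-Q(\lambda).$$
*Then $\overline V_\nu(\lambda)-\overline V_\nu(\ell)$ has the same sign as $H-\omega s(\ell)D$, for a number $\omega$ with*
$$\omega_0\equiv\frac t{4+t}\le\omega\le3+2t\equiv\omega_1 .$$

*Proof.* Differentiation gives
$$-\lambda(\log G)'=2\,\frac{\sum a_ir_i}{\sum r_i}-2\,\frac{\sum a_ir_i^2}{\sum r_i^2}.$$
This is nonnegative because $(\sum r_i^2)^2\le\sum r_i\sum r_i^3$. Since $\sum r_i^2\le\sum r_i$, it is at most $2\sum a_i^2r_i/\sum r_i$, and hence at most $4q/n$ on $\Lambda$. Integrating, $1\le G(\ell)/G(\lambda)\le e^{2D/n}$.

Let $\Pi=(1+tQ/n)G$. As $D\le Q(\ell)\le n/4$, we obtain
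$$\frac{tD/n}{1+t/4}\le\frac{\Pi(\ell)}{\Pi(\lambda)}-1\le(1+tD/n)e^{2D/n}-1\le(3+2t)\frac Dn .$$
Also $s(\lambda)-s(\ell)=H/\sum r_i(\lambda)^2$. By (2.4), the assertion holds with
$$\omega=D^{-1}\big(\Pi(\ell)/\Pi(\lambda)-1\big)\sum r_i(\lambda)^2,$$
and (2.6) gives the bounds on $\omega$. $\square$

Our first theorem rules out small values of $\hat\lambda$. Define
$$N(\ell)=\#\{i:\lambda_i\ge\ell\},\qquad \nu_0=\min\{\nu,1/2\},\qquad c_*=\frac{\omega_0}{16(1+4R^2)} .$$

**Theorem 3.1** *Let $0<\nu<2$ and $\gamma\in(0,1)$. Let $\ell=\ell(n)>0$ be deterministic with $\ell\to0$, and suppose that*

*(i) for every large $n$, either $n\ell\le c_*$ or $nb^2(2\ell)\le c_*q(\ell)$;*

*(ii) $\big(q(\ell)+N(\ell)/n\big)\,\ell^{-\nu_0/(1-\nu_0)}\to\infty$.*

*Then $P(\hat\lambda\le\ell)\to0$.*

*Proof.* We compare every $\lambda\le\ell$ with the single point $\ell'=2\max\{\ell,c_*/n\}$. Write $a_i'=a_i(\ell')$, $r_i'=r_i(\ell')$ and $e_i=e_i(\lambda,\ell')$. Put
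$$\Delta(\lambda)=\sum a_i(\lambda)^2r_i'\lambda_i^{-\nu},\qquad \Delta_0=\Delta(\ell),\qquad \zeta=\max_i\,(r_i')^3\lambda_i^\nu .$$
For $\lambda\le\ell$ we have $\Delta(\lambda)\ge\Delta_0$. The identity $a_i-a_i'=r_i'-r_i=(1-\lambda/\ell')a_ir_i'$ gives
$$Q(\lambda)-Q(\ell')\ge\tfrac12\Delta(\lambda),\qquad e_i\le2a_i(r_i')^2,\qquad \|e\|^2\le4\zeta\Delta(\lambda).\tag{3.3}$$

*Step 1: $\Delta_0/\zeta\to\infty$.* For large $n$ we have $r_i'\ge\max\{r_i(\ell),c_*/n\}$, so $\Delta_0\ge\max\{q(\ell),\,c_*N(\ell)/(4n)\}$. Let $j$ attain the maximum in $\zeta$. Keeping only the $j$th term of $\Delta_0$,
$$\Delta_0/\zeta\ge a_j(\ell)^2\,(r_j'\lambda_j^{\nu_0})^{-2}.$$
If $\lambda_j\ge\ell$, this is at least $\frac14(\ell')^{-2\nu_0}$, because $r_j'\le(\ell'/\lambda_j)^{\nu_0}$. This bound tends to infinity.

If $\lambda_j<\ell$, put $u=\lambda_j\ell^{-1/(1-\nu_0)}$. Using $a_j(\ell)\ge\lambda_j/(2\ell)$ for the first bound below and $\zeta\le\lambda_j^{\nu_0}$ for the second, we get
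$$\Delta_0/\zeta\ge\max\big\{\tfrac14u^{2-2\nu_0},\ u^{-\nu_0}\Delta_0\,\ell^{-\nu_0/(1-\nu_0)}\big\}.$$
By (ii), the right-hand side tends to infinity uniformly in $u>0$.

*Step 2: the signal.* If $n\ell\le c_*$, then (3.3) and $r_i'\lambda_i=a_i'\ell'$ give
$$\sum e_i\theta_i^2\le2n\ell'\sum a_ia_i'r_i'(f_i^\dagger)^2\le4c_*R^2\Delta(\lambda).$$
Otherwise $\ell'=2\ell$, and (i) gives $\sum e_i\theta_i^2\le nb^2(2\ell)\le c_*\Delta(\lambda)$. In both cases $2\sum e_i\theta_i^2\le\omega_0\Delta(\lambda)/8$.

*Step 3: the noise.* For $k\ge0$, the set of $\lambda\in[0,\ell]$ with $2^k\Delta_0\le\Delta(\lambda)\le2^{k+1}\Delta_0$ is empty or is a closed interval with left endpoint $\ell_k$. On this interval apply Lemma 3.1 with $c_i=e_i(\ell_k,\ell')$. By (3.3), $\|c\|^2\le2^{k+3}\zeta\Delta_0$. Hence, for each $\epsilon>0$,
$$P\Big(\sum e_i\xi_i^+>\epsilon\Delta(\lambda)\text{ for some }\lambda\le\ell\Big)\le3\sum_{k\ge0}\exp\Big(-\frac{\epsilon}{12}\sqrt{2^k\Delta_0/\zeta}\Big)\to0 .$$
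Moreover, by (3.2), (3.3) and Step 1, uniformly for $\lambda\in\Lambda\cap[0,\ell]$,
$$(1-s(\lambda))\sum e_i\le O_P(1)\|e\|\le o_P(1)\Delta(\lambda).$$

*Step 4: conclusion.* Apply Lemma 3.3 to the pair $\lambda<\ell'$. Uniformly for $\lambda\in\Lambda\cap[0,\ell]$,
$$H=\sum e_i\xi_i^++2\sum e_i\theta_i^2+(1-s(\lambda))\sum e_i\le\big(\omega_0/8+o_P(1)\big)\Delta(\lambda),$$
whereas $\omega s(\lambda)D\ge(\omega_0/2-o_P(1))\Delta(\lambda)$. So, with probability tending to $1$, $\overline V_\nu(\ell')<\overline V_\nu(\lambda)$ for all these $\lambda$. Lemma 3.2 completes the proof. $\square$

The next theorem controls the bias at $\hat\lambda$.

**Theorem 3.2** *Let $\nu\ge0$ and $\gamma\in(0,1]$, and let $\ell\in\Lambda$ be finite and deterministic. For each $\epsilon>0$ there is a constant $C$, depending only on $\epsilon$, $\gamma$ and $R$, such that with probability at least $1-\epsilon$,*
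$$b^2(\hat\lambda)\le b^2(\ell)+C\,\frac{1+Q(\ell)}{n},\qquad b_1^2(\hat\lambda)\le4b_1^2(\ell)+C\,\frac{1+Q(\ell)}{n\ell}.$$

*Proof.* We need only consider $\hat\lambda>\ell$. Put $e_i=e_i(\ell,\hat\lambda)$. Lemma 3.3 gives $H\le\omega_1s(\ell)Q(\ell)$, that is,
$$\tfrac12\sum e_i\theta_i^2\le\sum e_i\xi_i^-+(s(\ell)-1)\sum e_i+\omega_1s(\ell)Q(\ell).$$
Since $e_i\le e_i(\ell,\infty)\le2a_i(\ell)$, Lemma 3.1 bounds the first term on the right by $O_P(Q(\ell)^{1/2})$. Next, $\sum a_i(\ell)\le\min\{1/\ell,\sqrt{nQ(\ell)}\}$, so (2.3) and (3.2) bound the second term by $16R^2+O_P(Q(\ell)^{1/2})$. The third term is $O_P(Q(\ell))$. All these probability bounds come from Lemma 3.1, so their constants depend only on $\epsilon$, $\gamma$ and $R$. As $\sum e_i\theta_i^2=n(b^2(\hat\lambda)-b^2(\ell))$, the first inequality follows.

For the second, consider the spectral components of $b_1^2(\hat\lambda)$. If $\lambda_i<\ell$, then $r_i(\hat\lambda)^2\le1\le4r_i(\ell)^2$. The component in the null space of $T_n$ does not depend on $\lambda$. If $\lambda_i\ge\ell$, then
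$$r_i(\hat\lambda)^2(f_i^\dagger)^2\le r_i(\ell)^2(f_i^\dagger)^2+e_i\theta_i^2/(n\ell).$$
Summing gives the result. $\square$

The last theorem of this section shows how one small double eigenvalue can create a spurious global minimum.

**Theorem 3.3** *Let $0\le\nu\le1/2$, $\gamma\in(0,1]$ and $c_0>0$. There is a constant $c_1=c_1(\gamma,c_0)>0$ with the following property. Suppose that $\theta_1^2\ge c_0n$ and $\theta_i=0$ for $i>1$. Let the indices be partitioned into sets $I_0\ni1$, $I_1$ and $I_2$, where $I_1$ consists of two indices with a common eigenvalue $\delta$. Let $0<\ell\le1/n$, and put $\alpha=\delta/\ell$ and $J=\sum_{I_0}\lambda_i^{-2}$. If*
$$\alpha\to0,\qquad \sum_{I_2}\lambda_i^2=o(\delta^2),\qquad \frac{J^2}n+\ell^{-2}\sum_{I_1\cup I_2}\lambda_i^{2-\nu}\le c_1\alpha\ \text{ for large }n,\tag{3.4}$$
*then $\liminf P(\hat\lambda<2\ell)\ge e^{-3/2}>1/5$.*

*Proof.* We have $Q(\ell)\le J+c_1\alpha=o(n)$, so $\ell\in\Lambda$ for large $n$. By (2.3) and (3.2), $s(\ell)=1+O_P(n^{-1/2})$. We work on the event
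$$\sum_{I_1}z_i^2\ge3,\qquad s(\ell)\le5/4,\qquad Y_1^2\ge c_0n/2,$$
whose probability tends to $e^{-3/2}$. For all $\lambda\ge2\ell$ at once, we bound the contribution of each index set to $H-\omega_1s(\ell)D$ in Lemma 3.3.

Put $u=\min\{\lambda,1\}$. For large $n$ we have $r_1(\ell)\le\frac34r_1(\lambda)$ and $r_1(\lambda)\ge u/2$, so $e_1\ge u^2/10$. For $i\in I_0$,
$$e_i\le r_i(\lambda)\le u/\lambda_i,\qquad a_i(\ell)^2-a_i(\lambda)^2\le2u/\lambda_i .$$
Hence $I_0$ contributes at least $c_0nu^2/20-CJu\ge-C'J^2/n$, where $C$ and $C'$ depend only on $\gamma$ and $c_0$.

For $i\in I_1$ and large $n$, we have $e_i\ge(1+\alpha/2)^{-2}-(1+\alpha)^{-2}\ge\alpha/2$. So $I_1$ contributes at least $\alpha/4$ to $H$.

For $I_2$, apply Lemma 3.1 with $c_i=e_i(\ell,\infty)\le2\lambda_i/\ell$ on $I_2$ and $c_i=0$ elsewhere. By (3.4), $\|c\|=o(\alpha)$. Therefore $I_2$ contributes to $H$ the amount
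$$-\sum_{I_2}e_i\xi_i^-+(1-s(\ell))\sum_{I_2}e_i\ge-O_P(\|c\|)=-o_P(\alpha).$$

Finally, $I_1\cup I_2$ contributes at most $\ell^{-2}\sum_{I_1\cup I_2}\lambda_i^{2-\nu}$ to $D$. Altogether,
$$H-\omega_1s(\ell)D\ge\big(1/4-C''c_1-o_P(1)\big)\alpha,$$
with $C''$ depending only on $\gamma$ and $c_0$. Taking $c_1=1/(8C'')$ gives $\overline V_\nu(\lambda)>\overline V_\nu(\ell)$ for all $\lambda\ge2\ell$ on our event, apart from a set of probability $o(1)$. $\square$

Informally, this is the origin of $\nu^*$. An isolated eigenvalue $\delta$ with large noise coefficients lowers the criterion by about $\delta^\nu/n$ at $\lambda\approx\delta^{1-\nu}$. The leading eigenvalues raise it there by only about $n^{-2}$. So $\hat\lambda$ can be as small as $\ell=n^{-(1-\nu)/\nu}$. A cluster of about $n$ eigenvalues of size $\ell^2$ then causes an error of order $1$, while adding only $\ell^{2-2\nu}$ to the criterion. This is below $n^{-2}$ when $(1-\nu)^2>\nu$, that is, when $\nu<\nu^*$.

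## 4 Asymptotic properties of the R$_\nu$GCV methods

We bound $S(\hat\lambda)$ as follows. Given a level $v=v(n)$ with $nv\to\infty$, define $\ell$ by $\mu_{12}(\ell)=v$. By (2.2), $\ell\to0$. If conditions (i) and (ii) of Theorem 3.1 hold for this $\ell$, then the monotonicity of $S$ and Markov's inequality give
$$\limsup P\big(S(\hat\lambda)>Mv\big)\le1/M\quad\text{for all }M>0.\tag{4.1}$$
For those $n$ with $\mu_{12}(0)\le v$ the same bound follows from $S(\hat\lambda)\le S(0)$, so we may assume that $\ell$ exists and is positive.

The next lemma is used to verify (i) and (ii). We regard $\rho_3$ and $\rho_4$ in (1.2) as functions of $\nu$, and put $\nu_1=\min\{\nu,1\}$.

**Lemma 4.1** *Let $0<\nu<2$, $\ell>0$, $v=\mu_{12}(\ell)$ and $\vartheta=\nu_0/(2(1-\nu_0)^2)\in(0,1]$. Then*
$$q(\ell)\ge n\,v^{2-\nu_0}\ell^{2-2\nu_0},\tag{4.2}$$
$$q(\ell)\ge\Big(\sum\lambda_i^{(3\nu-1)/2}\Big)^{-2/3}(nv)^{5/3}\ell^{4/3},\tag{4.3}$$
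*and, if $1<\bar\beta\le2$ and $\rho_3(\nu_1)\ge0$,*
$$q(\ell)\ge n\ell^{\bar\beta}\big(v\,n^{\rho_3(\nu_1)}\big)^{(\bar\beta+2)/2}.\tag{4.4}$$
*Moreover,*
$$\big(q(\ell)+N(\ell)/n\big)\,\ell^{-\nu_0/(1-\nu_0)}\ge\big(v\,n^{\rho_4(\nu_0)}\big)^{(2-\nu_0)\vartheta}N(\ell)^{1-\vartheta}.\tag{4.5}$$

*Proof.* For $0<x\le1$ let $h(x)=x/(x+\ell)^2$ and $q_\nu(x)=\ell x^{2-\nu}/(x+\ell)^3$. Then $nv=\sum h(\lambda_i)$, $q(\ell)=\sum q_\nu(\lambda_i)$, and $q_\nu(x)$ is nondecreasing in $\nu$. We have
$$h^{2-\nu_0}\le\ell^{2\nu_0-2}q_{\nu_0},\qquad \ell^{4/5}h\le x^{(3\nu-1)/5}q_\nu^{3/5},\qquad h\le x^{\rho_3(\nu_1)}\big(\ell^{-\bar\beta}q_{\nu_1}\big)^{2/(\bar\beta+2)} .$$
Indeed, in each case the powers of $x$ cancel, and what remains is a nonnegative power of the inequality $\ell\le x+\ell$.

Now average over $x=\lambda_1,\dots,\lambda_n$. Jensen's inequality gives (4.2), and Hölder's inequality gives (4.3). For (4.4) use Hölder's inequality together with $\rho_3(\nu_1)+2/(\bar\beta+2)\le1$ and $n^{-1}\sum\lambda_i\le1/n$.

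Finally, insert (4.2) into $q+N/n\ge q^\vartheta(N/n)^{1-\vartheta}$. This gives (4.5), because $(2-2\nu_0)\vartheta=\nu_0/(1-\nu_0)$ and $2\vartheta-1=(2-\nu_0)\vartheta\rho_4(\nu_0)$. $\square$

### 4.1 Convergence for a fixed problem

**Condition C2.** The space $W$ and the solution $f^\dagger$ do not depend on $n$, and $T_n$ converges strongly to an injective operator $T$.

For an equation $Kf=g$ sampled at asymptotically uniform points, one typically has $T=K^*K$.

**Theorem 4.1** *Assume Conditions C1 and C2, and let $\gamma\in(0,1)$. Then $\|f_{\hat\lambda}-f^\dagger\|_W\to0$ in probability in each of the following cases:*

*(a) $1/2\le\nu<2$;*

*(b) $\nu^*\le\nu<2$, and $b^2(\lambda)\le C\lambda^p$ for all $n$ and $\lambda$, for some $C$ and some $p>\sqrt5-1$;*

*(c) $1/3<\nu<2$, and $\sup_n\sum_i\lambda_i^{(3\nu-1)/2}<\infty$.*

*If $\nu\ge2$ and $f^\dagger\ne0$, there is a $c>0$ such that $P(\|f_{\hat\lambda}-f^\dagger\|_W>c)\to1$.*

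*Proof.* Condition C2 has two consequences for any sequence $\ell\to0$. First, $b_1(\ell)\to0$. This holds because $b_1$ is monotone and, for fixed $\lambda>0$, $b_1(\lambda)\to\|\lambda(T+\lambda I)^{-1}f^\dagger\|_W$, which tends to $0$ with $\lambda$. Second, $N(\ell)\to\infty$. This follows from the min–max principle, since $W$ is infinite dimensional and $T$ is positive definite on each finite-dimensional subspace.

Let $\nu<2$. By (2.5) there is a sequence $\ell\to0$ with $(1+Q(\ell))/(n\ell)\to0$. Theorem 3.2 then shows that $b_1(\hat\lambda)\to0$ in probability. By (2.1) and (4.1), it remains to check (i) and (ii) when $\mu_{12}(\ell)=v$ for an arbitrary constant $v>0$.

(a) Here $\nu_0=1/2$. By (2.3) and (4.2), $nb^2(2\ell)/q(\ell)\le2Rv^{-3/2}b_1(2\ell)\to0$, which gives (i). Condition (ii) follows from (4.5), as $\rho_4(1/2)=2/3$.

In the remaining cases we may assume that $\nu=\nu_0<1/2$.

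(b) Since $2-2\nu\le\sqrt5-1<p$, (4.2) gives $nb^2(2\ell)/q(\ell)\to0$. Condition (ii) follows from (4.5), because $\rho_4(\nu)\ge0$, $\vartheta<1$ and $N(\ell)\to\infty$.

(c) By (4.3), $q(\ell)\ge cn^{5/3}\ell^{4/3}$ for some $c>0$. If $n\ell>c_*$, then $q(\ell)/(n\ell)\ge c'n^{1/3}$, so (2.3) gives (i). Also
$$q(\ell)+1/n\ge q(\ell)^{3/8}n^{-5/8}\ge c''\ell^{1/2}.$$
This gives (ii), because $\nu/(1-\nu)>1/2$.

Now let $\nu\ge2$. By Jensen's inequality, $Q(\lambda)/n\ge n^{-1}\sum(\lambda_i+\lambda)^{-2}\ge(\lambda+1/n)^{-2}$. On the other hand, $\gamma^{-1}\overline V_\nu(\infty)=n^{-1}\sum Y_i^2\le1+R^2+o_P(1)$. The first part of Lemma 3.2 yields
$$t(\hat\lambda+1/n)^{-2}\le R^2+o_P(1).$$
Hence there is a constant $c>0$ with $P(\hat\lambda\ge c)\to1$. On this event $S(\hat\lambda)\le S(c)=O_P(1/n)$ and $b_1(\hat\lambda)\ge c\|f^\dagger\|_W/(1+c)$. The last assertion follows from (2.1). $\square$

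### 4.2 Exact worst-case rates

**Condition C3.** $f^\dagger=T_n^{(\beta-1)/2}w$, where $\|w\|_W\le R$ and $1<\beta\le3$.

Since $r_i\le(\lambda/\lambda_i)^p$ for $0\le p\le1$, this condition implies
$$b_1^2(\lambda)\le R^2\lambda^{\beta-1},\qquad b^2(\lambda)\le R^2\lambda^{\bar\beta}.\tag{4.6}$$

For the lower bounds we use the following observation. Suppose that $d\to\infty$ of the eigenvalues lie in $[\delta',2\delta']$, where $\delta'\le\ell/2$. Let $P_d$ be the projection onto the span of the corresponding $\psi_i$. By Lemma 3.1, the sum of the corresponding $Y_i^2$ exceeds $d/2$ with probability tending to $1$. On that event,
$$\hat\lambda\le2\ell\quad\Longrightarrow\quad\|P_df_{\hat\lambda}\|_W^2\ge\frac{d\,\delta'}{18\,n\ell^2}.\tag{4.7}$$

**Theorem 4.2** *Let $0<\nu<2$, $\gamma\in(0,1)$, $1<\beta\le3$ and $\rho=\min\{\rho_1,\rho_2,\rho_3,\rho_4\}$.*

*(a) If $\rho>0$, then $\|f_{\hat\lambda}-f^\dagger\|_W^2=O_P(n^{-\rho})$ for every sequence of problems satisfying Conditions C1 and C3.*

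*(b) Whatever the sign of $\rho$, there are a sequence of such problems and a constant $c>0$ for which*
$$\liminf_{n\to\infty}P\big(\|f_{\hat\lambda}-f^\dagger\|_W^2\ge cn^{-\rho}\big)\ge1/5 .$$

*Thus convergence in probability holds uniformly over this class if and only if $\max\{1-\beta/2,\nu^*\}<\nu<2$.*

*Proof.* (a) Apply Theorem 3.2 with $\ell=n^{-1/(\beta+1+\nu)}$ if $\nu\le1$, and with $\ell=n^{-(2-\nu)/(\beta+2)}$ if $\nu>1$. By (2.5), $1+Q(\ell)\le2n\ell^\beta$. So (4.6) gives $b_1^2(\hat\lambda)=O_P(\ell^{\beta-1})=O_P(n^{-\rho})$.

Next, $\rho_3$ and $\rho_4$ increase with $\nu$, and for every $\nu$,
$$\rho_1<\rho_3(1)=\bar\beta/(\bar\beta+2),\qquad \rho_1<\rho_4(1/2)=2/3.\tag{4.8}$$
Hence $\rho\le\rho_3(\nu_1)$ and $\rho\le\rho_4(\nu_0)$. Take $v=M_nn^{-\rho}$ with any $M_n\to\infty$, and now define $\ell$ by $\mu_{12}(\ell)=v$. Then (4.4) and (4.6) give (i). Since $N(\ell)\ge1$ for large $n$, (4.5) gives (ii). By (4.1), $S(\hat\lambda)=O_P(M_nn^{-\rho})$. As $M_n\to\infty$ is arbitrary, $S(\hat\lambda)=O_P(n^{-\rho})$, and (2.1) proves (a).

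(b) Any positive spectrum is realized by taking $\eta_i=\sqrt{n\lambda_i}\,\psi_i$. In each example below, $\lambda_1=1/4$ and $f^\dagger=R\lambda_j^{(\beta-1)/2}\psi_j$ with $j=1$ or $2$. Conditions C1 and C3 then hold for large $n$. By (4.8), the three cases cover all possibilities.

*Case 1: $\rho=\min\{\rho_1,\rho_2\}$.* Let $\ell=\epsilon n^{-\rho/(\beta-1)}$ with $0<\epsilon<1$. Take $\lfloor1/(4\ell)\rfloor$ eigenvalues equal to $\ell$, all remaining ones equal to $1/(4n)$, and $j=2$. For large $n$, with an absolute constant $c>0$,
$$q(\ell)\ge c\,(\ell^{-1-\nu}+n^{\nu-1}\ell^{-2})\ge c\,\epsilon^{-2}n\ell^\beta,\qquad nb^2(2\ell)\le R^2n\ell^\beta .$$
So (i) holds if $\epsilon$ is small, and (ii) holds because $q(\ell)\to\infty$. Theorem 3.1 gives $P(\hat\lambda>\ell)\to1$. If $\hat\lambda>\ell$ and $z_2\le0$, then $(f_{\hat\lambda},\psi_2)_W\le f_2^\dagger/2$. Thus the squared error is at least $R^2\ell^{\beta-1}/4$ with probability at least $1/2-o(1)$.

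*Case 2: $\rho=\rho_3$ and $\nu<1$.* Let $\ell=Mn^{-(2-\nu)/(\bar\beta+2)}$ with $M\ge1$. Take $\lambda_2=\ell$ and $\lambda_3=\dots=\lambda_n=1/(4n)$. Take $j=2$ if $\beta\le2$, and $j=1$ if $\beta>2$. For large $n$ we have $b^2(2\ell)-b^2(\ell)\ge c\ell^{\bar\beta}$, with $c>0$ independent of $M$.

Also $n\ell^{\bar\beta+\nu}\to\infty$, because $\bar\beta+2-(2-\nu)(\bar\beta+\nu)=(2-\bar\beta)(1-\nu)+\nu^2>0$. Therefore, for large $n$,
$$1+Q(\ell)\le5+\ell^{-\nu}+n^{\nu-1}\ell^{-2}\le2M^{-\bar\beta-2}\,n\ell^{\bar\beta}.$$
If $M$ is large, Theorem 3.2 gives $P(\hat\lambda<2\ell)\ge1/2$. Now use (4.7) with $d=n-2$ and $\delta'=1/(4n)$. Since $P_df^\dagger=0$, this gives a squared error of order at least $1/(n\ell^2)=M^{-2}n^{-\rho_3}$.

*Case 3: $\rho=\rho_4$ and $\nu<1/2$.* Put
$$\alpha=M/n,\qquad \delta=(M\alpha)^{1/\nu},\qquad \ell=\delta/\alpha,\qquad \delta'=\delta n^{-1/(2-\nu)}.$$
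Take $\lambda_2=\lambda_3=\delta$, $\lambda_4=\dots=\lambda_n=\delta'$ and $j=1$. Let $I_0=\{1\}$ and $I_1=\{2,3\}$. Then $\ell=o(1/n)$, $n\delta'^2=o(\delta^2)$, and
$$\frac{J^2}n+\ell^{-2}\sum_{i\ge2}\lambda_i^{2-\nu}\le\frac{256}n+3\alpha^2\delta^{-\nu}=\frac{259}{M}\,\alpha .$$
For large $M$, Theorem 3.3 applies. By (4.7), with probability at least $e^{-3/2}-o(1)$ the squared error is of order at least
$$\delta'/\ell^2=\alpha^2\delta^{-1}n^{-1/(2-\nu)}=M^{2-2/\nu}n^{-\rho_4}.\qquad\square$$

**Corollary 4.1** *For each $\beta\in(1,3]$, the exponent $\rho$ has a unique maximizer $\nu_\beta\in(0,2)$. It lies in $(1/2,1)$ and solves*
$$(\bar\beta+2\nu-2)(\beta+1+\nu)=(\beta-1)(\bar\beta+2).$$

*Proof.* The difference $\rho_3-\rho_1$ is increasing in $\nu$, negative at $1/2$ and positive at $1$. Let $\nu_\beta$ be its zero. There $\rho_2\ge\rho_1$, since $(2-\nu)(\beta+1+\nu)-(\beta+2)=(1-\nu)(\beta+\nu)$. Also $\rho_4>\rho_1$ by (4.8). So $\rho=\rho_1=\rho_3$ at $\nu_\beta$. To the left of $\nu_\beta$ the value of $\rho_3$ is smaller, and to the right the value of $\rho_1$ is smaller. $\square$

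The best index tends to $1/2$ as $\beta\to1$. It equals $(\sqrt{17}-3)/2\approx0.56$ for $\beta=2$ and $2\sqrt2-2\approx0.83$ for $\beta=3$. This is optimality within the family (1.1) with $\gamma$ fixed. If $\beta$ were known, (2.2) and (4.6) would give the larger exponent $(\beta-1)/(\beta+1)$ for an a priori choice of $\lambda$.

Theorem 4.2(a) also holds under the source condition $f^\dagger=T^{(\beta-1)/2}w$ for the limit operator, provided that $\|T_n-T\|=O(1/n)$. Indeed, positive operators satisfy $\|T_n^p-T^p\|\le\|T_n-T\|^p$ for $0<p\le1$ [1]. Hence (4.6) holds, with another constant, for $c_*/n\le\lambda\le1$, and the proof uses it only in that range.

## 5 Convolution equations

The examples in Theorem 4.2 change with $n$. We now show that the thresholds in Theorem 4.1 are exact even for a fixed integral equation.

Let $W$ be the space of real $1$-periodic functions with the $L^2(0,1)$ norm, and let
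$$L_if=Kf(i/n),\qquad Kf(x)=\int_0^1k(x-u)f(u)\,du .$$
We call $k\in W$ *admissible* if none of its Fourier coefficients vanishes, so that $K$ is injective. After rescaling, $\|k\|_W\le1$. Put $\tau_m=|\hat k(m)|^2$.

The matrix $n^{-1}LL^*$ is circulant. Its eigenvectors are the discrete sines and cosines, and its eigenvalues are the positive numbers
$$\sum_{m\equiv p\ (\mathrm{mod}\ n)}\tau_m,\qquad p=0,\dots,n-1.\tag{5.1}$$
Also, $T_nf$ is a Riemann sum for the continuous $W$-valued function $x\mapsto Kf(x)\,k(x-\cdot)$, so $T_nf\to K^*Kf$. Thus Conditions C1 and C2 hold.

**Theorem 5.1** *In each of the following cases there are an admissible kernel and a sequence $n_j\to\infty$ such that the stated conclusion holds along $n=n_j$, for every $\gamma\in(0,1]$ and every $M>0$.*

*(A) For a certain $f^\dagger\in W$ and every $0\le\nu<1/2$, we have $P(\|f_{\hat\lambda}\|_W>M)\to1$.*

*(B) For every constant $f^\dagger\ne0$ and every $0\le\nu<\nu^*$, we have $\liminf P(\|f_{\hat\lambda}\|_W>M)\ge1/5$.*

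*(C) The kernel is real analytic, and the conclusion of (B) holds for every $0\le\nu\le1/3$.*

*Proof.* We take $\hat k(m)=\sqrt{\tau_m}$ and define $\tau_m=\tau_{-m}$ in stages, starting from $\tau_0=1/2$. Suppose that before stage $j\ge1$ the $\tau_m$ with $|m|\le h$ have been defined. Choose an even integer
$$g\ge j\Big(\sum_{|m|\le h}\tau_m^{-2}\Big)^2,$$
and then an odd integer $n=n_j\ge\exp(g^{16})$. Put $m_j=h+1$ and $\tau_{\pm m_j}=\delta$, and give the next $d/2$ pairs of coefficients the value $\delta'$. With $\varphi=(1+\sqrt5)/2$, the parameters are as follows.

| Case | $\ell$ | $\delta$ | $\delta'$ | $d$ |
|---|---|---|---|---|
| A | $n^{-3/5}$ | $\ell$ | $g\ell^2$ | $n-2h-3$ |
| B | $n^{-\varphi}$ | $g\ell/n$ | $g\ell^2$ | $n-2h-3$ |
| C | $g^5n^{-2}$ | $g\ell/n$ | $g^{-9}\delta$ | $g^{15}$ |

For fixed $g$, the added mass $2\delta+d\delta'$ tends to $0$ as $n\to\infty$. We take $n$ so large that this mass is at most $2^{-j-1}$ times the smallest coefficient defined earlier. Then $\sum\tau_m\le3/4$, and the total mass added after stage $j$ is at most $\delta'$.

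In case C, the frequencies defined at stage $j$ satisfy $|m|\le g^{16}$ and $\tau_m\le1/n\le e^{-|m|}$. So $k$ is real analytic.

Now let $n=n_j$. The frequencies defined up to stage $j$ are distinct modulo $n$, and $\delta'\le\min\{\delta,\ell/2\}$. By (5.1), the spectrum consists of:

- a set $I_0$ of $2h+1$ eigenvalues, for which $J=\sum_{I_0}\lambda_i^{-2}$ satisfies $J^2\le g/j$, and which includes $\lambda_1\ge1/2$ with constant eigenvector;
- a set $I_1$ consisting of one double eigenvalue in $[\delta,2\delta]$;
- a set $I_2$ consisting of $d$ eigenvalues in $[\delta',2\delta']$ and, in case C, further eigenvalues whose sum is at most $\delta'$.

Note that $j\le g=n^{o(1)}$ and $2h+1\le g$. The quantity $d\delta'/(n\ell^2)$ is asymptotic to $g$ in cases A and B, and it equals $g^2$ in case C. By (4.7), it therefore suffices to bound $P(\hat\lambda<2\ell)$ from below.

*Case A.* Let $f^\dagger(x)$ be any positive multiple of $\sum_j2^{-j}\cos(2\pi m_jx)$. All its Fourier coefficients are nonnegative, so aliasing causes no cancellation and $\sum_{I_1}\theta_i^2\ge c\,4^{-j}n\ell$ for a constant $c>0$. As the eigenvalue of $I_1$ lies in $[\ell,2\ell]$,
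$$n\big(b^2(2\ell)-b^2(\ell)\big)\ge c'4^{-j}n\ell=n^{2/5-o(1)},$$
where we used $j\le(\log n)^{1/16}$. On the other hand,
$$1+Q(\ell)\le1+J+2\ell^{-\nu}+n(2\delta')^{2-\nu}\ell^{-2}\le n^{o(1)}\big(n^{3\nu/5}+n^{(6\nu-1)/5}\big).$$
Both exponents are less than $2/5$ when $\nu<1/2$. Theorem 3.2 gives $P(\hat\lambda<2\ell)\to1$.

*Cases B and C.* We apply Theorem 3.3. Since $f^\dagger$ is constant, $\theta_1^2$ is a fixed positive multiple of $n$ and all other $\theta_i$ vanish. Also $\ell\le1/n$, the number $\alpha$ of that theorem lies in $[g/n,2g/n]$, and $J^2/n\le\alpha/j=o(\alpha)$.

In case B we use $\varphi+1=\varphi^2$ and $\nu^*=\varphi^{-2}=1-\varphi^{-1}$. First,
$$\delta^{-2}\sum_{I_2}\lambda_i^2\le4n^{3-2\varphi}\to0.$$
Next, for $\nu<\nu^*$,
$$\ell^{-2}\sum_{I_1}\lambda_i^{2-\nu}\le\alpha\,n^{\nu\varphi^2-1+o(1)}=o(\alpha),\qquad \ell^{-2}\sum_{I_2}\lambda_i^{2-\nu}\le n^{1-2\varphi(1-\nu)+o(1)}=o(1/n).$$

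In case C we have $\sum_{I_2}\lambda_i^2=O(g^{-3}\delta^2)$ and $d\,\delta'^{5/3}=\delta^{5/3}$. Since $\delta=g^6n^{-3}$, it follows for $\nu\le1/3$ that
$$\ell^{-2}\sum_{I_1\cup I_2}\lambda_i^{2-\nu}\le\ell^{-2}\sum_{I_1\cup I_2}\lambda_i^{5/3}=O(\delta^{5/3}\ell^{-2})=O(1/n)=o(\alpha).$$

So (3.4) holds in both cases, and $\liminf P(\hat\lambda<2\ell)>1/5$. $\square$

**Corollary 5.1** *Fix $\gamma\in(0,1)$ and $\nu\ge0$. For the convolution equations of this section, $\|f_{\hat\lambda}-f^\dagger\|_W\to0$ in probability*

*(a) for all admissible kernels and all $f^\dagger\in W$ if and only if $1/2\le\nu<2$;*

*(b) for all admissible kernels and all trigonometric polynomials $f^\dagger$ if and only if $(3-\sqrt5)/2\le\nu<2$;*

*(c) for all admissible $C^\infty$ kernels and all $f^\dagger\in W$ if and only if $1/3<\nu<2$. The same holds for real analytic kernels.*

*Proof.* Necessity follows from Theorem 5.1 and the last assertion of Theorem 4.1. Sufficiency in (a) is Theorem 4.1(a).

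For (b), let $f^\dagger$ have degree $h$. By (5.1), $Lf^\dagger$ involves only eigenvalues that are at least $\min_{|m|\le h}\tau_m$. Hence $b^2(\lambda)\le C\lambda^2$, and Theorem 4.1(b) applies.

For (c), if $k\in C^\infty$, then $\sum_i\lambda_i^p\le\sum_m\tau_m^p<\infty$ for every $0<p\le1$. So Theorem 4.1(c) applies. $\square$

The kernels in Theorem 5.1 have large spectral gaps, so these results do not conflict with the good behaviour of GCV and RGCV when the eigenvalues decay regularly [6, 10, 11, 14]. They identify the strength of penalty that is needed when no such regularity is assumed.
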